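\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof of the SMP for mean-field chains]{A short proof of the stochastic maximum principle for Markov chains of mean-field type with bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J27, 49K45}
\keywords{Nonlinear Markov chain, mean-field control, stochastic maximum principle, increment formula, spike variation}

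\begin{abstract}
We give a short proof of both halves of the stochastic maximum principle of Choutri and Tembine for Markov chains of mean-field type. The coefficients and the functions defining the mean field are bounded, the derivatives in the mean-field variable are bounded, and the control set is Borel. The necessary condition follows from an exact formula for the increment of the cost and from a spike variation confined to one state of the chain. No variational equation is needed. The sufficient condition takes a few lines, because its convexity hypotheses force the cost to be constant. When the mean field enters only through additive convex costs, the increment formula gives a nondegenerate substitute. We close with two examples.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper gives an elementary proof of the stochastic maximum principle (SMP) for the problem of minimizing
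\[
J(u)=E^u\left[\int_0^T f\big(t,x,E^u[\kappa_f(x(t))],u(t)\big)\,dt+h\big(x(T),E^u[\kappa_h(x(T))]\big)\right],
\]
where, under $P^u$, the process $x$ moves on $I=\{0,1,2,\dots\}$ with jump intensities
\[
\lambda_{ij}\big(t,x,E^u[\kappa(x(t))],u(t)\big),\qquad i\ne j.
\]
The principle was formulated by Choutri and Tembine \cite{CT}, building on \cite{CDT}. It says that an optimal control maximizes a Hamiltonian built from a mean-field backward stochastic differential equation (BSDE) \cite[Theorem 3.4]{CT}, and that the converse holds under convexity hypotheses \cite[Theorem 3.3]{CT}.

As in the martingale approach of \cite{BV,DE}, the state variable in \cite{CT} is the density $L^u$ of $P^u$ with respect to a reference law. Sufficiency is proved there by duality and convexity. Necessity is stated without proof, with a reference to the variational method of \cite{BDL,SS,TL}. For a nonconvex control set that method expands the state to second order and introduces a second adjoint equation. It is delicate in the presence of jumps: Ma, Meng and Tang \cite{MMT} show that a higher-moment estimate used in \cite{TL} fails in general. The closest later results we know are those of Carmona, Tangpi and Zhang \cite{CTZ}, for mean-field diffusions in weak formulation, and of Tang and Xiong \cite{TX}, for weighted mean-field jump diffusions. Both linearize the equation of the density or weight, and both assume a convex control set and differentiability in the control.

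We never linearize the dynamics. The proof rests on three observations.
\begin{enumerate}
\item The $P^u$-expectation of the adjoint equation is an exact formula for $J(u)-J(\bar u)$.
\item Change the control for a time $\eps$, and only while the chain sits in one fixed state. The chain leaves that state during the spike with probability $O(\eps)$. So, although the density may move by $\sqrt\eps$ in $L^2$, the mean field moves only by $O(\eps)$. First derivatives then suffice to prove necessity.
\item If $\phi$ is continuous and $y\phi(z)$ is jointly convex for $y>0$, then $\phi$ is constant. This proves sufficiency. It also sharpens \cite[Remark 3.5]{CT}, where the convexity hypotheses are noted to be restrictive: they hold only when all controls have the same cost.
\end{enumerate}
Deriving a maximum principle from an increment formula is an old idea. It goes back to Rozonoer \cite{Roz}, and was used by Mou and Yong \cite{MY} for diffusions, by Pogodaev and Staritsyn \cite{PS} for deterministic mean-field control, and in \cite{MMT} for jump diffusions, where the role of a jump during the spike is also stressed. The formula in \cite{MMT} requires a smooth random field and the It\^o--Wentzell formula. Ours requires only the adjoint process that appears in the statement. All our estimates come from the It\^o isometry and the Cauchy--Schwarz and Gronwall inequalities.

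We work under the assumptions of \cite{CT} and use none of its results. For necessity we make two of them explicit. The function $\kappa$ is bounded, which is said to be imposed in \cite[Remark 3.2(iii)]{CT} but is missing from the displayed list. The control set is Borel, unless the coefficients are continuous in the control. We show that the statement is false if either condition is simply deleted.

Section 2 collects the facts on densities that we need. Section 3 contains the increment formula, the sufficient conditions and the necessary conditions. In Section 4 we solve a two-state problem and give the counterexample with unbounded $\kappa$.

\section{Preliminaries}

Let $x$ be the coordinate process on the space $\Omega$ of c\`adl\`ag paths from $[0,T]$ to the discrete space $I$. Each path has finitely many jumps. Under the reference law $P$, the process $x$ is a Markov chain with rates $g_{ij}>0$, $i\neq j$, where $g_i:=\sum_{j\ne i}g_{ij}<\infty$. The $g_i$ need not be bounded. We use the completed natural filtration. We write $\|\cdot\|_2$ for the norm of $L^2(P)$, and ``a.e.'' for processes refers to $dt\otimes dP$.

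Let $I_i(t)=\one_{\{x(t)=i\}}$, and let $N_{ij}(t)$ count the jumps from $i$ to $j$ in $(0,t]$. The processes
\[
M_{ij}(t)=N_{ij}(t)-\int_0^t I_i(s^-)g_{ij}\,ds,\qquad i\ne j,
\]
are orthogonal square-integrable martingales with $d\langle M_{ij}\rangle_t=I_i(t^-)g_{ij}\,dt$; see \cite{Bre}. For matrix-valued processes put
\[
\langle z(t),z'(t)\rangle_g=\sum_{i\ne j}z_{ij}(t)z'_{ij}(t)g_{ij}I_i(t^-),\qquad \|z(t)\|_g^2=\langle z(t),z(t)\rangle_g .
\]
If $z$ is predictable and $E\int_0^T\|z\|_g^2\,dt<\infty$, then $\int z\,dM:=\sum_{i\ne j}\int z_{ij}\,dM_{ij}$ is a centred square-integrable martingale. Two such integrals satisfy the isometry
\begin{equation}\label{iso}
E\left[\int_0^T z\,dM\int_0^T z'\,dM\right]=E\int_0^T\langle z,z'\rangle_g\,dt .
\end{equation}
A progressively measurable integrand agrees a.e.\ with a predictable one. We always use such a version, and the choice does not affect the integral.

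Fix $K>0$. For a predictable $\eta$ with $\eta_{ij}\ge-1$ and $\|\eta\|_g\le K$, define
\begin{equation}\label{exp}
\cE^\eta(t)=\exp\left(-\int_0^t\langle\eta(s),\one\rangle_g\,ds\right)\prod_{s\le t:\ x(s)\ne x(s^-)}\big(1+\eta_{x(s^-)x(s)}(s)\big),
\end{equation}
where $\one$ is the matrix of ones. Note that $\|\one\|_g^2=g_{x(t^-)}$. The process $\cE^\eta$ is nonnegative and satisfies $\cE^\eta(t)=1+\int_0^t\cE^\eta(s^-)\eta(s)\,dM(s)$.

\begin{lemma}\label{lem}
There is a constant $C=C(K,T)$ such that $\cE^\eta$ is a martingale with $\|\cE^\eta(t)\|_2\le C$. For $z$ as in \eqref{iso},
\begin{equation}\label{gir}
E\left[\cE^\eta(T)\int_0^T z\,dM\right]=E\int_0^T\cE^\eta(t)\langle\eta(t),z(t)\rangle_g\,dt .
\end{equation}
If $\eta'$ satisfies the same conditions as $\eta$, and $\|\eta(t)-\eta'(t)\|_g\le c(t)$ a.e.\ with $c$ deterministic, then
\begin{equation}\label{stab}
\|\cE^\eta(t)-\cE^{\eta'}(t)\|_2^2\le C\int_0^t c(s)^2\,ds .
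\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be $\cE^\eta$ stopped when it first exceeds $n$. By \eqref{iso}, $\|Y(t)\|_2^2$ is bounded and is at most $1+K^2\int_0^t\|Y(s)\|_2^2\,ds$. Gronwall's inequality and Fatou's lemma give $\|\cE^\eta(t)\|_2^2\le e^{K^2T}$. So \eqref{iso} applies to the integrand $\cE^\eta(t^-)\eta(t)$, which gives the martingale property and \eqref{gir}. The difference $D=\cE^\eta-\cE^{\eta'}$ has integrand $D(t^-)\eta(t)+\cE^{\eta'}(t^-)(\eta(t)-\eta'(t))$. Hence
\[
\|D(t)\|_2^2\le 2K^2\int_0^t\|D(s)\|_2^2\,ds+2e^{K^2T}\int_0^tc(s)^2\,ds,
\]
and Gronwall's inequality gives \eqref{stab}.
\end{proof}

\section{A stochastic maximum principle}

Let $U\subset\R^d$, and let $\U$ be the set of progressively measurable $U$-valued processes. The functions $\lambda_{ij}(t,x,\bar y,v)\ge0$, $f(t,x,\bar y,v)$ and $h(x(T),\bar y)$, where $\bar y\in\R$ and $v\in U$, are jointly measurable, with the progressive $\sigma$-field in $(t,x)$. Put $\ell_{ij}=\lambda_{ij}/g_{ij}-1$ for $i\ne j$. We consider the following assumptions, with $K$ a common bound.
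\begin{itemize}
\item[(A1)] Each $\ell_{ij}$ is differentiable in $\bar y$, and $\|\ell\|_g$, $\|\ell_{\bar y}\|_g$ are bounded.
\item[(A2)] $f$ and $h$ are differentiable in $\bar y$, and $f,h,f_{\bar y},h_{\bar y},\kappa_f,\kappa_h$ are bounded.
\item[(A3)] $\kappa$ is bounded.
\end{itemize}
Assumptions (A1) and (A2) are in force throughout this section.

To shorten the formulas, let $k=(\kappa,\kappa_f,\kappa_h)$. We drop $x$ from the notation and write $\ell(t,m,v)$, $f(t,m,v)$ and $h(m)$ for $m\in\R^3$, with $\bar y$ equal to $m_1$, $m_2$ and $m_3$ respectively. The mean value theorem, applied to $\langle\ell,z\rangle_g$ for finitely supported $z$, gives
\begin{equation}\label{lip}
\|\ell(t,m,v)-\ell(t,m',v)\|_g\le K|m-m'| .
\end{equation}

As in \cite{CT}, the controlled law is $dP^u=L^u(T)\,dP$, where
\begin{equation}\label{state}
L^u=\cE^{\ell^u},\qquad \ell^u(t)=\ell(t,m^u(t),u(t)),\qquad m^u(t)=E[L^u(t)k(x(t))] .
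\end{equation}
Under (A3) this system has exactly one solution. Indeed, it is a fixed point equation $m^u=\Psi m^u$ on bounded Borel functions. By \eqref{stab} and \eqref{lip} we have $|\Psi m(t)-\Psi m'(t)|^2\le C\int_0^t|m-m'|^2\,ds$, so some iterate of $\Psi$ is a contraction. The cost is
\[
J(u)=E^u\left[\int_0^Tf(t,m^u(t),u(t))\,dt+h(m^u(T))\right],
\]
and a control is optimal if it minimizes $J$ over $\U$.

Fix $\bar u\in\U$, and write $\bar L,\bar\ell,\bar m$ for $L^{\bar u},\ell^{\bar u},m^{\bar u}$. An \emph{adjoint process} for $\bar u$ is a pair $(p,q)$, with $p$ adapted and c\`adl\`ag, $q$ predictable and $E[\sup_t|p(t)|+\int_0^T\|q\|_g^2\,dt]<\infty$, that solves
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp(t)&=-\big\{\hH(t,\bar m(t),\bar u(t))+a(t)\cdot k(x(t))\big\}\,dt+q(t)\,dM(t),\\
p(T)&=-h(\bar m(T))-b\cdot k(x(T)),
\end{aligned}\right.
\end{equation}
where
\begin{gather*}
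\hH(t,m,v)=\langle\ell(t,m,v),q(t)\rangle_g-f(t,m,v),\\
a(t)=E\big[\bar L(t)\hH_m(t,\bar m(t),\bar u(t))\big],\qquad b=E\big[\bar L(T)h_m(\bar m(T))\big].
\end{gather*}
We set $q=0$ on the null set where $\|q\|_g=\infty$. The difference quotients of $\ell$ in $\bar y$ converge entrywise and are bounded by \eqref{lip}, so they converge weakly for $\langle\cdot,\cdot\rangle_g$. Thus $\hH$ is differentiable in $m$, with $\hH_m=(\langle\ell_{\bar y},q\rangle_g,-f_{\bar y},0)$, and \eqref{adj} is the adjoint equation (21) of \cite{CT}. Moreover,
\begin{equation}\label{Hlip}
|\hH(t,m,v)-\hH(t,m',v)|\le\Lambda(t)|m-m'|,\qquad \Lambda:=K(1+\|q\|_g)\in L^2(dt\otimes dP).
\end{equation}
As in \cite{CT}, an adjoint process is part of the data of both theorems. We do not need it to be unique.

\begin{proposition}[Increment formula]\label{prop}
Assume (A1)--(A3), and let $(p,q)$ be an adjoint process for $\bar u$. For $u\in\U$ put $\delta=m^u-\bar m$. Then
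\begin{equation}\label{inc}
\begin{aligned}
J(u)-J(\bar u)={}&E^u\big[h(m^u(T))-h(\bar m(T))-b\cdot\delta(T)\big]\\
&-E^u\int_0^T\big\{\hH(t,m^u,u)-\hH(t,\bar m,\bar u)-a\cdot\delta\big\}\,dt .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Integrate \eqref{adj} over $[0,T]$ and take the expectation under $P^u$. Since $L^u(0)=1$, we have $E^u[p(0)]=E[p(0)]$. By \eqref{gir},
\[
-E^u[h(\bar m(T))]-b\cdot m^u(T)=E[p(0)]+E^u\int_0^T\big\{\langle\ell^u,q\rangle_g-\hH(t,\bar m,\bar u)-a\cdot m^u\big\}\,dt .
\]
Substituting $\langle\ell^u,q\rangle_g=\hH(t,m^u,u)+f(t,m^u,u)$ gives
\begin{align*}
J(u)+E[p(0)]={}&E^u\big[h(m^u(T))-h(\bar m(T))-b\cdot m^u(T)\big]\\
&-E^u\int_0^T\big\{\hH(t,m^u,u)-\hH(t,\bar m,\bar u)-a\cdot m^u\big\}\,dt .
\end{align*}
Subtract the same identity for $u=\bar u$.
\end{proof}

The Hamiltonian of \cite{CT} is $H(t,v)=\bar L(t)\hH(t,\bar m(t),v)$, and the maximum condition reads
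\begin{equation}\label{max}
H(t,\bar u(t))=\max_{v\in U}H(t,v)\qquad\text{a.e.}
\end{equation}
We begin with \cite[Theorem 3.3]{CT}. It does not need (A3), provided the laws \eqref{state} are taken as given, as they are in \cite{CT}. The variable $y$ stands for the density and ranges over $(0,\infty)$.

\begin{theorem}[Sufficient optimality conditions]\label{suff}
Assume (A1), (A2), and let $(p,q)$ be an adjoint process for $\bar u$. Assume also:
\begin{itemize}
\item[(A4)] $U$ is convex with nonempty interior, and $\ell_{ij}$, $f$ are differentiable in $v$;
\item[(A5)] a.e., the functions $y\ell_{ij}$ and $-yf$ are concave in $(y,\bar y,v)$;
\item[(A6)] the function $yh$ is convex in $(y,\bar y)$.
\end{itemize}
If $\bar u$ satisfies \eqref{max}, then $\bar u$ is optimal. In fact, $J$ is constant on $\U$.
\end{theorem}

\begin{proof}
Let $\phi$ be continuous on a convex set $Z$, and let $y\phi(z)$ be convex on $(0,\infty)\times Z$. Write the convexity inequality between $(1,z)$ and $(y,z')$ with weights $\theta\in(0,1)$ and $1-\theta$, and let $y\downarrow0$. This gives
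\[
\theta\,\phi\big(\theta z+(1-\theta)z'\big)\le\theta\,\phi(z).
\]
Divide by $\theta$ and let $\theta\downarrow0$. Then $\phi(z')\le\phi(z)$ for all $z,z'$, so $\phi$ is constant.

Apply this to $-\ell_{ij}$, $f$ and $h$, in each of the variables $\bar y$ and $v$ separately. Outside one null set, none of these functions depends on $(\bar y,v)$. Hence neither $L^u$ nor $J(u)$ depends on $u$.
\end{proof}

\begin{remark}
The proof in \cite{CT} uses the concavity of $y\ell$ after pairing it with $q(t)$. The theorem also holds on that reading of (A5), and more generally whenever $y\hH(t,m,v)$ is a.e.\ concave in $(y,m,v)$. Indeed, $\hH$ is continuous in $m$ by \eqref{Hlip}, and in $v$ by (A1), (A4) and weak convergence. The argument above shows that $\hH$ and $h$ do not depend on $(m,v)$. So $a=0$ and $b=0$, and the right side of \eqref{inc} vanishes. Again (A3) is not needed, since the proof of \eqref{inc} uses it only for the term $a\cdot k$. A nondegenerate criterion is given in Corollary \ref{cor}.
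\end{remark}

We turn to \cite[Theorem 3.4]{CT}. In the last step of the proof we use the measurable selection theorem \cite[Theorems III.22 and III.23]{CV} in the following form. Let $(S,\mathcal S,\nu)$ be a finite measure space, let $U\subset\R^d$ be a nonempty Borel set, and let $G\in\mathcal S\otimes\mathcal B(U)$. Then there is an $\mathcal S$-measurable $w:S\to U$ such that, outside a $\nu$-null set, $(\sigma,w(\sigma))\in G$ whenever the section $G_\sigma$ is nonempty.

\begin{theorem}[Necessary optimality conditions]\label{nec}
Assume (A1)--(A3). Let $\bar u$ be optimal, and let $(p,q)$ be an adjoint process for $\bar u$. Then, for every $w\in\U$,
\begin{equation}\label{weakmax}
H(t,w(t))\le H(t,\bar u(t))\qquad\text{a.e.}
\end{equation}
If $U$ is Borel, or if $f$ and the $\ell_{ij}$ are continuous in $v$, then \eqref{max} holds.
\end{theorem}

\begin{proof}
Put $\gamma(t)=\hH(t,\bar m(t),w(t))-\hH(t,\bar m(t),\bar u(t))$. Fix $i\in I$, $n\ge1$ and $s\in[0,T)$, and let
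\[
A=\{(t,\omega):\ x(t^-)=i,\ 0<\gamma(t)\le n\}.
\]
For $0<\eps<T-s$, let $u=w$ on $A\cap((s,s+\eps]\times\Omega)$ and $u=\bar u$ elsewhere. Put $\delta=m^u-\bar m$. The constants $C$ below do not depend on $\eps$ or $t$.

\smallskip
\noindent\emph{Step 1. For all $t\in[0,T]$,}
\begin{equation}\label{spike}
|\delta(t)|\le C\eps,\qquad \|L^u(t)-\bar L(t)\|_2\le C\sqrt\eps .
\end{equation}
Freeze the mean field: let $\tilde\ell(t)=\ell(t,\bar m(t),u(t))$ and $\tilde L=\cE^{\tilde\ell}$. We have $\|\tilde\ell-\bar\ell\|_g\le2K$, and $\tilde\ell=\bar\ell$ outside the predictable set $\{s<t\le s+\eps,\ x(t^-)=i\}$. By \eqref{stab} and \eqref{lip},
\begin{equation}\label{two}
\|\tilde L(t)-\bar L(t)\|_2^2\le C\eps,\qquad \|L^u(t)-\tilde L(t)\|_2^2\le C\int_0^t|\delta(r)|^2\,dr .
\end{equation}
Let $B$ be the event that $x$ jumps out of $i$ during $(s,s+\eps]$. The expected number of such jumps is at most $g_i\eps$, so $P(B)\le g_i\eps$. Off $B$, the products in \eqref{exp} for $\tilde L$ and $\bar L$ coincide, and the exponents differ by at most $2K\sqrt{g_i}\,\eps$. Hence $|\tilde L-\bar L|\le C\eps\bar L$ off $B$. Using the Cauchy--Schwarz inequality on $B$, we get
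\[
E|\tilde L(t)-\bar L(t)|\le C\eps+P(B)^{1/2}\,\|\tilde L(t)-\bar L(t)\|_2\le C\eps .
\]
Since $k$ is bounded, this and \eqref{two} give
\[
|\delta(t)|^2\le C\big(E|L^u(t)-\bar L(t)|\big)^2\le C\eps^2+C\int_0^t|\delta(r)|^2\,dr .
\]
Gronwall's inequality yields the first bound in \eqref{spike}, and \eqref{two} then yields the second.

\smallskip
\noindent\emph{Step 2. As $\eps\downarrow0$,}
\begin{equation}\label{first}
J(u)-J(\bar u)=-\int_s^{s+\eps}E[\bar L(t)\gamma(t)\one_A(t)]\,dt+o(\eps).
\end{equation}
Adding and subtracting $\hH(t,\bar m,u)$ in \eqref{inc}, we find
\[
J(u)-J(\bar u)=-\int_s^{s+\eps}E[L^u(t)\gamma(t)\one_A(t)]\,dt-\int_0^TR(t)\,dt+R_h,
\]
where
\begin{gather*}
R(t)=E[L^u(t)\Delta(t)]-a(t)\cdot\delta(t),\qquad \Delta(t)=\hH(t,m^u,u)-\hH(t,\bar m,u),\\
R_h=E\big[L^u(T)\{h(m^u(T))-h(\bar m(T))\}\big]-b\cdot\delta(T).
\end{gather*}
Since $|\gamma|\le n$ on $A$, replacing $L^u$ by $\bar L$ in the first integral costs $O(\eps^{3/2})$. By \eqref{Hlip} and \eqref{spike}, $|\Delta(t)|\le C\eps\Lambda(t)$ and $|R(t)|\le C\eps\|\Lambda(t)\|_2$.

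Fix $t$ with $\|\Lambda(t)\|_2<\infty$. For small $\eps$ we have $t\notin(s,s+\eps]$, so $u(t)=\bar u(t)$. Write
\[
R(t)=E\big[(L^u(t)-\bar L(t))\Delta(t)\big]+E\big[\bar L(t)\{\Delta(t)-\hH_m(t,\bar m,\bar u)\cdot\delta(t)\}\big].
\]
The first term is $O(\eps^{3/2})$. The expression in braces is $o(\eps)$ for each $\omega$, by differentiability and \eqref{spike}, and it is bounded by $C\eps\Lambda(t)$. Dominated convergence, first in $\omega$ and then in $t$, gives $R(t)=o(\eps)$ and $\int_0^TR(t)\,dt=o(\eps)$. The same splitting, with $h$ and $K$ in place of $\hH$ and $\Lambda$, gives $R_h=o(\eps)$.

\smallskip
\noindent\emph{Step 3. Conclusion.}
The left side of \eqref{first} is nonnegative. Divide by $\eps$ and apply Lebesgue's differentiation theorem: $E[\bar L(s)\gamma(s)\one_A(s)]\le0$ for almost every $s$. Thus $\bar L\gamma=0$ a.e.\ on $A$. As $i$ and $n$ vary, the sets $A$ cover $\{\gamma>0\}$. This proves \eqref{weakmax}.

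If $U$ is Borel, apply the selection theorem on $[0,T]\times\Omega$, with the progressive $\sigma$-field, to $G=\{(t,\omega,v):H(t,v)>H(t,\bar u(t))\}$. By \eqref{weakmax} for the selected $w\in\U$, almost every section of $G$ is empty, which is \eqref{max}. If instead the coefficients are continuous in $v$, then so is $H$, and it suffices to apply \eqref{weakmax} to the constants in a countable dense subset of $U$.
\end{proof}

\begin{remark}
The passage from \eqref{weakmax} to \eqref{max} does need some regularity. Let $U\subset[0,T]$ be a nonmeasurable set of inner measure zero, and take $\ell=0$, $h=0$, $k=0$ and $f=-\one_{\{v=t\}}$. For $u\in\U$ and each $\omega$, the set $\{t:u(t)=t\}$ is a measurable subset of $U$, hence null. So every control is optimal, with $(p,q)=(0,0)$ and $H(t,\bar u(t))=0$ a.e. But $\max_vH(t,v)=\one_U(t)$, and $U$ is not null.
\end{remark}

The increment formula also gives a sufficient condition that applies to nonconstant costs. It asks for no convexity or smoothness in the control.

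\begin{corollary}\label{cor}
Assume (A1)--(A3). Suppose that $\ell$ does not depend on $m$, and that
\[
f=f_0(t,x,v)+f_1(t,m),\qquad h=h_0(x(T))+h_1(m),
\]
where $f_1(t,\cdot)$ and $h_1$ are deterministic and convex on the closed convex hull of $k(I)$. Let $(p,q)$ be an adjoint process for $\bar u$. If $\bar u(t)$ maximizes $\hH(t,\bar m(t),\cdot)$ over $U$ a.e., then $\bar u$ is optimal. When $\bar L>0$, this maximum condition is \eqref{max}.
\end{corollary}

\begin{proof}
Here $b=\nabla h_1(\bar m(T))$ and $a=-\nabla f_1(t,\bar m)$. So the first expectation in \eqref{inc} is nonnegative, and the expression in braces equals
\[
\big[\hH(t,\bar m,u)-\hH(t,\bar m,\bar u)\big]-\big[f_1(t,m^u)-f_1(t,\bar m)-\nabla f_1(t,\bar m)\cdot\delta\big]\le0.\qedhere
\]
\end{proof}

\section{Examples}

The first example applies Corollary \ref{cor} to a problem outside the scope of (A5). The second shows that (A3) cannot be deleted from Theorem \ref{nec}.

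\subsection*{Example 1. A two-state chain with a mean-field cost}
All of the above holds verbatim on the state space $\{0,1\}$. Let $\lambda_{01}=\alpha>0$ and $\lambda_{10}=v\in U=[0,c]$, and consider
\[
J(u)=\tfrac12E^u\int_0^Tu(t)^2\,dt+\Phi\big(E^u[x(T)]\big),
\]
where $\Phi\in C^1_b(\R)$ is convex on $[0,1]$ and satisfies $0\le\Phi'\le c$ there. For $\theta\in[0,c]$ solve
\[
\dot r=\alpha r+\tfrac12r^2,\quad r(T)=\theta,\qquad\qquad \dot\mu=\alpha(1-\mu)-r\mu,\quad\mu(0)=E[x(0)].
\]
Then $0\le r\le\theta$ on $[0,T]$. So
\[
\bar u(t)=r(t)I_1(t^-)
\]
is admissible, and $\mu(t)=E^{\bar u}[x(t)]$. The map $\theta\mapsto\Phi'(\mu(T))$ is continuous from $[0,c]$ to itself, and we take $\theta$ to be a fixed point. Substitution shows that \eqref{adj} is solved by
\[
p(t)=-\Phi(\mu(T))-\alpha\int_t^Tr(s)\,ds-r(t)x(t),\qquad q_{10}=-q_{01}=r .
\]
Up to terms free of $v$, the function $\hH$ equals $r(t)I_1(t^-)v-v^2/2$, which is maximal at $v=\bar u(t)$. By Corollary \ref{cor}, $\bar u$ is optimal.

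\subsection*{Example 2. Failure of the necessary condition for unbounded $\kappa$}
Take $T=3$, $x(0)=0$, $g_{ij}=2^{-j}$, $U=[0,1]$ and $\kappa_f=\kappa_h=0$. Let
\[
\kappa(0)=\kappa(2)=0,\qquad\kappa(1)=1,\qquad\kappa(j)=4^j\quad(j\ge3).
\]
Split $(1,2)$ into the intervals $D_j=(2-2^{3-j},\,2-2^{2-j}]$, $j\ge3$. The only nonzero intensities are
\[
\lambda_{01}=v\ \text{ on }(0,1],\qquad\lambda_{0j}=2^{-j}\sin^2\bar y\ \text{ on }D_j,\qquad\lambda_{02}=\sin^2(\bar y/2)\ \text{ on }(2,3].
\]
The costs are $f=-vI_0(t^-)\one_{\{t\le1\}}$ and $h=e^3\one_{\{x(T)=2\}}$. Assumptions (A1) and (A2) hold.

Before the first jump a control is a deterministic function of time, and all states other than $0$ are absorbing. Put $\rho(t)=P^u(x(t)=0)$ and $\mu(t)=E^u[\kappa(x(t))]$. On $D_j$ they solve
\[
\dot\rho=-2^{-j}\rho\sin^2\mu,\qquad\dot\mu=2^j\rho\sin^2\mu ,
\]
and $\mu$ equals $\mu(2^-)$ on $[2,3]$. These equations determine $P^u$ uniquely, with $0\le\mu\le\pi$ and $\rho\ge e^{-3}$. The expected running cost is $-\mu(1)\in[-1,0]$.

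If $\mu(1)=0$, then $\mu\equiv0$ and $J(u)=0$. If $\mu(1)>0$, then $\cot\mu$ drops by at least $4e^{-3}$ on each $D_j$. In that case $\mu=\pi$ on $[2,3]$, and $J(u)\ge-1+e^3\int_2^3\rho\,dt\ge0$. Hence $\bar u=0$ is optimal.

For this control $\bar\ell_{ij}=-1$, $a=0$ and $b=0$. So \eqref{adj} reads $dp=\sum_{i\ne j}q_{ij}\,dN_{ij}$, with $p(T)=-e^3I_2(T)$. Thus $p$ is constant between jumps. Given the past, the chain has no jump in $(t,T]$ with positive $P$-probability, so the unique solution is $p(t)=-e^3I_2(t)$, with $q_{ij}=e^3(\one_{\{i=2\}}-\one_{\{j=2\}})$. In particular $q_{01}=0$, and for $0<t\le1$
\[
H(t,1)-H(t,0)=\bar L(t)I_0(t^-).
\]
The right side has expectation $1$, so \eqref{max} fails.

\end{document}
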